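# A Short Proof of the Data-dependent Greedy Guarantee for Budget-constrained, Capacitated Hub Location

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Bollapragada, Li and Rao on greedy hub location under a budget. In their model, hubs come in several types, demand is divisible and is described by scenarios, and a building may host any number of hubs. The theorem guarantees $1-\frac1e$ of the optimal expected coverage, times a data-dependent factor that accounts for the hubs bought after the greedy algorithm first fails to afford its preferred hub. We derive it from one observation: in each scenario, a new hub gains the minimum of its capacity and a number attached to its building, and this number falls no faster than capacity is installed. The only outside result used is the max-flow min-cut theorem. Costs and budget need not be integers, and scenarios need not be equally likely.

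(*Telecommunications; capacitated location; maximum coverage; minimum cuts; greedy approximation algorithms.*)

---

## 1. Introduction

A fixed-wireless provider must place hubs on rooftops before it knows the demand. A natural rule is to buy, again and again, the hub that adds the most expected coverage per dollar. At some point the preferred hub costs more than the money that remains, and the rule continues with cheaper hubs. Bollapragada, Li and Rao (2006), henceforth BLR, call this rule Plan 1. Their main result, Theorem 9, is a performance guarantee that gives credit for these last purchases. (Our numbering and comparisons refer to the manuscript version of their paper.)

BLR's proof represents demands as planar regions and forms an uncountable set family by cutting coverage regions into pieces of equal area. It then simulates Plan 1 by a second algorithm that deletes sets as it runs. The last purchases are handled by an inductive comparison with a further plan, for which an explicit assignment is constructed.

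This paper removes all of these constructions. Its contributions are:

1. A self-contained proof of BLR's theorem at full strength (Theorem 3). One formula for the gain of a hub handles both phases of the run, and the last purchases reduce to a telescoping sum.

2. A somewhat wider scope at no extra cost. The proof allows positive real costs, arbitrary scenario probabilities and arbitrary tie-breaking. It also sharpens BLR's corollary of the theorem (Corollary 7).

Section 2 discusses earlier work and Section 3 describes the model. Section 4 states the theorem and derives it from two lemmas, and Section 5 summarizes. Appendix A contains the remaining proofs in full.

## 2. Literature Review

The factor $1-\frac1e$ comes from a classical argument in which each greedy step closes a fixed share of the gap to the optimum (Nemhauser, Wolsey and Fisher 1978). Wolsey (1982) and Khuller, Moss and Naor (1999) developed it for budget constraints. Recent statements that allow a fractional last item include Tang *et al* (2021, Lemma 3.5) and Kulik, Schwartz and Shachnai (2021, Lemma 2.4). Our Lemma 4 is this argument, and we claim no novelty for it. Its input, our Lemma 2, is usually deduced from submodularity, a property known for maximum flows (Megiddo 1974). We obtain it by direct counting.

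Work on budgeted greedy algorithms continues. Baliga, Xie and Byju (2026) determine the exact ratio of the rule that returns the better of the greedy solution and the best single item. Zhang, Tang and Tang (2026) give data-dependent upper bounds on the optimum. These results concern general monotone submodular functions and do not supply the capacity-dependent term in BLR's bound.

We know of no proof of that bound other than BLR's. The shortest alternative we can assemble from the literature establishes submodularity, applies the fractional greedy lemma, and then still needs BLR's Lemmas 11 and 12 with their auxiliary plan. The proof below needs neither submodularity nor an auxiliary plan. We retain two ideas of BLR: splitting the run at the first unaffordable hub, and measuring the later hubs against that hub's building. The cut formula is standard network flow theory. Our contribution is to use it to carry out the comparison in closed form.

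## 3. Problem Modeling

Let $\mathcal N$ be a finite set of buildings. A hub at building $j$ can serve the buildings in a set $A_j\subseteq\mathcal N$. A hub of type $h\in\{1,\dots,H\}$ has capacity $D_h>0$ and cost $C_h$, where $0<C_1<\dots<C_H$. Any number of hubs may share a building, and the budget is $R>0$.

Building $i$ has divisible demand $d_{i\omega}\ge0$ in scenario $\omega$. We write $E$ for expectation over the finitely many scenarios. BLR's $T$-period model is included, because demand is assigned afresh in each period. Treating every scenario-period pair as a scenario divides all coverages by $T$, which affects neither the algorithm nor the guarantee.

Coverage depends on the hubs only through the vector $z$, where $z_j$ is the total capacity at building $j$. In scenario $\omega$ it equals

$$f_\omega(z)=\max\Big\{\sum_{i,j}y_{ij}:\ y\ge0,\ \ \sum_j y_{ij}\le d_{i\omega}\ \ \forall i,\ \ \sum_i y_{ij}\le z_j\ \ \forall j\Big\},\tag{1}$$

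with one variable $y_{ij}$ for each $j\in\mathcal N$ and $i\in A_j$. Let $cg(z)=Ef_\omega(z)$. Let $cg(\mathrm{OPT})$ be the largest expected coverage attainable with hubs of total cost at most $R$.

## 4. Solution Approach and Analysis

We begin with the formula for the gain of one hub. We then describe Plan 1 and analyze it.

### 4.1 Model Properties

Let $e_j$ be the $j$-th unit vector. Define the *available demand* at building $j$ by

$$a_{j\omega}(z)\equiv f_\omega(z+\infty e_j)-f_\omega(z)\ \ge 0 .$$

This is the extra coverage obtained by dropping the capacity constraint at $j$.

**Property 1** *For every $z\ge0$, building $j$, scenario $\omega$ and $s\ge0$:*

*(i) $f_\omega(z+se_j)-f_\omega(z)=\min\{s,\,a_{j\omega}(z)\}$.*

*(ii) An optimal assignment for $z$ leaves at most $a_{j\omega}(z)$ demand uncovered in $A_j$.*

*(iii) Adding total capacity $s$, at any buildings, lowers $a_{j\omega}$ by at most $s$.*

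**Proof.** By the max-flow min-cut theorem; see Appendix A. ■

### 4.2 The Greedy Algorithm

The *gain* of a type-$h$ hub at building $i$ is $Q_{hi}(z)\equiv cg(z+D_he_i)-cg(z)$. By Property 1(i),

$$Q_{hi}(z)=E\min\{D_h,\,a_{i\omega}(z)\}.\tag{2}$$

**Plan 1:** Start with no hubs. In each iteration, rank all pairs $(h,i)$ by decreasing $Q_{hi}(z)/C_h$, breaking ties in any way. Take the first pair whose cost is within the residual budget. Stop if there is no such pair or if its gain is zero. Otherwise install that hub and repeat.

Let $cg(\mathrm{PLAN1})$ be the final expected coverage. BLR's complete heuristic returns the better of Plan 1 and a second plan, so it inherits every guarantee below.

### 4.3 Analysis of the Greedy Algorithm

#### 4.3.1 Preliminary Results

**Lemma 2** *For every $z\ge0$,*
$$cg(\mathrm{OPT})-cg(z)\le R\,\max_{h,i}\frac{Q_{hi}(z)}{C_h}.$$

**Proof.** By counting the demand that the optimal hubs can reach; see Appendix A. ■

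Call Plan 1 *blocked* in an iteration, possibly the one in which it stops, if the top-ranked pair has positive gain but costs more than the residual budget. A run that is never blocked stops with all gains equal to zero. By Lemma 2 such a run is optimal, so only blocked runs need a guarantee.

#### 4.3.2 Performance Guarantees for Plan 1

Consider the first blocked iteration. Let $(h^*,i^*)$ be its top-ranked pair and $Q>0$ the gain of that pair. Let $\mathcal U$ be the expected coverage at that moment and $\beta<C_{h^*}$ the residual budget. We call the hubs already installed *early*, and the others installed by Plan 1 *late*. Every late hub has a type $h<h^*$. Let $\beta_h$ be the total cost of the late hubs of type $h$. Following BLR, put

$$\mathcal U_{i^*}\equiv\frac{Q}{C_{h^*}},\qquad \psi\equiv\frac{\mathcal U}{\mathcal U_{i^*}},\qquad \gamma_{hh'}\equiv\min\Big\{\frac{D_h/C_h}{D_{h'}/C_{h'}},\,1\Big\}.$$

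We abbreviate $G\equiv\sum_{h<h^*}\gamma_{hh^*}\beta_h$, so that $0\le G\le\beta$.

**Theorem 3** (BLR, Theorem 9) *If Plan 1 is blocked at some iteration, then*

$$cg(\mathrm{PLAN1})\ \ge\ \left(\frac{\psi+\sum_{h=1}^{h^*-1}\gamma_{hh^*}\beta_h}{\psi+\beta}\right)\Big(1-\frac1e\Big)\,cg(\mathrm{OPT}).$$

The theorem rests on one lemma for the early hubs and one for the late hubs. Both are proved in Appendix A.

**Lemma 4** *For $0\le t\le\beta$,* $\quad\mathcal U+t\,\mathcal U_{i^*}\ge\big(1-e^{-(R-\beta+t)/R}\big)\,cg(\mathrm{OPT})$.

**Lemma 5** $\quad cg(\mathrm{PLAN1})\ge\mathcal U+G\,\mathcal U_{i^*}$.

**Proof of Theorem 3.** We have $\psi+\beta>0$, since $\beta=0$ means that a hub of positive gain has been bought. By Lemma 5, and then Lemma 4 with $t=\beta$,

$$cg(\mathrm{PLAN1})\ \ge\ \mathcal U+G\,\mathcal U_{i^*}=\frac{\psi+G}{\psi+\beta}\,(\mathcal U+\beta\,\mathcal U_{i^*})\ \ge\ \frac{\psi+G}{\psi+\beta}\Big(1-\frac1e\Big)cg(\mathrm{OPT}).\qquad■$$

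The case $\beta=0$ gives the factor $1-\frac1e$ of BLR's Theorem 7. The next example shows that Lemma 5 can hold with equality.

**Example 6** *Take one scenario and one building, which can serve itself and has demand 100. Let $(C_1,D_1)=(1,1)$, $(C_2,D_2)=(3,6)$ and $R=5$. Plan 1 buys a type-2 hub, is blocked, and buys two type-1 hubs. Here $\mathcal U=6$, $\mathcal U_{i^*}=2$, $G=1$ and $cg(\mathrm{PLAN1})=8$.*

The two lemmas also give BLR's Corollary 13 in a sharper form. Let $\gamma_{\min}\equiv\min_{h\le h'}\gamma_{hh'}$.

**Corollary 7** *Suppose Plan 1 is blocked, and let $\delta\equiv(R-\beta+G)/R$. Then $\delta>1-C_{h^*}/R$ and*

$$cg(\mathrm{PLAN1})\ \ge\ (1-e^{-\delta})\,cg(\mathrm{OPT})\ \ge\ \delta\Big(1-\frac1e\Big)cg(\mathrm{OPT}).$$

*If the costs and budget are integers and $C_1=1$, then either Plan 1 is optimal or*
$$\delta\ge\max\Big\{\gamma_{\min},\ 1-\frac{(C_{h^*}-1)(1-\gamma_{\min})}{R}\Big\}.$$

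**Proof.** The first bound on $\delta$ follows from $\beta<C_{h^*}$. For the coverage bounds, combine Lemma 5 with Lemma 4 at $t=G$, and use the concavity of $1-e^{-\delta}$ on $[0,1]$.

In the integer case, suppose Plan 1 stops with money left. Then type-1 hubs are affordable, so they all have zero gain. By (2) every hub has zero gain, and Lemma 2 gives optimality. If no money is left, then $\sum_h\beta_h=\beta$, so $\delta\ge1-\beta(1-\gamma_{\min})/R$. Now use $\beta\le\min\{R,\,C_{h^*}-1\}$. ■

Like BLR, we reoptimize the assignment after each purchase. One could instead freeze earlier assignments and let each new hub serve as much uncovered demand as it can. In that variant, define $a_{j\omega}$ as the uncovered demand in $A_j$. The three parts of Property 1 are then immediate for the current assignment and its coverage, and the other proofs apply unchanged.

## 5. Summary

We proved BLR's data-dependent guarantee by tracking the available demand at each building. This quantity is at least the uncovered demand within reach, which gives the classical estimate for the early hubs. It falls no faster than capacity is installed, which makes the lower bounds on the late hubs' gains telescope. The theorem follows by combining the two estimates.

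## A. Appendix: Proof of Results

**Proof of Property 1:** The max-flow min-cut theorem (Ford and Fulkerson 1956) states that, in a finite network with nonnegative arc capacities, the largest value of a source-sink flow equals the smallest capacity of a source-sink cut. Problem (1) is a flow problem. Its arcs run from the source to each site $k$ with capacity $z_k$, from site $k$ to each customer $i\in A_k$ with infinite capacity, and from each customer $i$ to the sink with capacity $d_{i\omega}$. Writing $J$ for the set of sites on the source side of a cut, we get

$$f_\omega(z)=\min_{J\subseteq\mathcal N}\Big\{\sum_{k\notin J}z_k+\sum_{i\in\bigcup_{k\in J}A_k}d_{i\omega}\Big\}.$$

(i) Let $m_0$ and $m_1$ be the minima over the sets with $j\notin J$ and with $j\in J$, respectively. Then $f_\omega(z)=\min\{m_0,m_1\}$ and $f_\omega(z+\infty e_j)=m_1$. Hence

$$f_\omega(z+se_j)=\min\{m_0+s,\ m_1\}=\min\{f_\omega(z)+s,\ m_1\}.$$

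Subtract $f_\omega(z)$.

(ii) With unlimited capacity at $j$, we can keep the assignment and also serve all uncovered demand in $A_j$.

(iii) The added capacity raises every cut by at most $s$, so $f_\omega(z)$ rises by at most $s$. The term $f_\omega(z+\infty e_j)$ does not fall. ■

**Proof of Lemma 2:** List the hubs of an optimal solution as pairs $(h,j)$, with repetition. Fix $\omega$ and an optimal assignment for $z$. Call a listed hub *large* if $D_h>a_{j\omega}(z)$.

Together, the large hubs serve at most the total demand in the union of their sets $A_j$. Of that demand, the assignment for $z$ covers at most $f_\omega(z)$. By Property 1(ii), it leaves at most $\sum_{\text{large}}a_{j\omega}(z)$ uncovered. Every other listed hub serves at most its capacity. So the optimal solution covers at most

$$f_\omega(z)+\sum_{(h,j)}\min\{D_h,\,a_{j\omega}(z)\}$$

in scenario $\omega$. Taking expectations and using (2) gives $cg(\mathrm{OPT})\le cg(z)+\sum_{(h,j)}Q_{hj}(z)$. The lemma follows because the listed hubs cost at most $R$ in total. ■

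**Proof of Lemma 4:** Each early hub is top-ranked among all pairs when it is bought. By Lemma 2, if it costs $c$, it leaves at most the fraction $1-c/R$ of the gap $cg(\mathrm{OPT})-cg(z)$. Lemma 2 also gives $\mathcal U_{i^*}\ge(cg(\mathrm{OPT})-\mathcal U)/R$. The costs $c_1,\dots,c_p$ of the early hubs sum to $R-\beta$. Since $0\le1-x\le e^{-x}$ on $[0,1]$,

$$cg(\mathrm{OPT})-\mathcal U-t\,\mathcal U_{i^*}\ \le\ \Big(1-\frac tR\Big)\prod_{k=1}^p\Big(1-\frac{c_k}R\Big)\,cg(\mathrm{OPT})\ \le\ e^{-(R-\beta+t)/R}\,cg(\mathrm{OPT}).\qquad■$$

**Proof of Lemma 5:** Let $a_\omega$ be the available demand at $i^*$ in the first blocked iteration, so that $Q=E\min\{D_{h^*},a_\omega\}$. Consider a late hub of capacity $D$, and let $s$ be the total capacity of the late hubs before it. Plan 1 could have put this same hub at $i^*$. By Property 1(iii), the available demand there is still at least $(a_\omega-s)^+\equiv\max\{a_\omega-s,0\}$. So by (2) the hub gains at least

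$$E\min\{D,\,(a_\omega-s)^+\}=E\min\{s+D,\,a_\omega\}-E\min\{s,\,a_\omega\}.$$

Over all late hubs these bounds sum to $E\min\{S,a_\omega\}$, where $S=\sum_{h<h^*}\beta_hD_h/C_h$ is the total late capacity.

Put $\lambda=G/C_{h^*}$. Then $\lambda\le1$ because $G\le\beta<C_{h^*}$, and $\lambda D_{h^*}\le S$ by the definition of $\gamma_{hh^*}$. Therefore

$$cg(\mathrm{PLAN1})-\mathcal U\ \ge\ E\min\{S,a_\omega\}\ \ge\ E\min\{\lambda D_{h^*},\,\lambda a_\omega\}=\lambda Q=G\,\mathcal U_{i^*}.\qquad■$$
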